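# Waiting to cover: tight regret bounds for learning to cover in networks with irreducible failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning-to-cover problem of Jacquillat and Li (2024), a planner opens unreliable facilities over $T$ periods to serve $m$ customers with high probability, and the failure rate declines as data accumulate. On bounded-degree networks, they prove sub-linear regret when the failure rate tends to zero, and they leave the regret open when some failures are irreducible. We show that their guarantee does not extend to that case once the benchmark can react to failures. For every positive residual failure rate and every $\eta>0$, we construct networks of maximum degree 27 on which all policies with at most $m^{1-\eta}$ periods have regret $\Omega(m)$ against a fully-learned sequential planner. In the worst case, regret $o(m/\log m)$ takes $\Theta(m)$ periods. For horizons up to a power of $m$, we obtain two further tight worst-case rates: $\Theta(m/T)$ when the benchmark is held to the same $T$ periods, and $\Theta(m/T^{1/D})$ against the sequential planner on $D$-dimensional networks. The decay in $T$ becomes exponential if failed facilities can be attempted again.

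## 1. Introduction

A planner who deploys facilities in waves gains two things from each wave. She collects data that improve her choice of sites, and she finds out which customers remain unserved. Jacquillat and Li (2024) showed that the first benefit is obtained quickly. If the failure rate after $n$ attempts decays as $n^{-r}$, then $T$ periods yield regret $\Theta(m^{(1-r)/(1-r^T)})$ for a coverage target $m$. They extended this rate to facility-customer networks of bounded degree, provided that learning eventually eliminates all failures. For networks with irreducible failures, they left the regret undetermined.

This paper shows that the second benefit then dominates, and that it can take almost linearly many periods to obtain. The following example gives the mechanism.

**Example 1 (Adjacent districts).** A district needs one clinic and has two candidate sites, one central and one near the border. The central site is better if the neighboring district obtains a clinic, and the border site is better otherwise. Since an opening cannot be undone, the planner should wait for the neighbor's outcome. The neighbor may in turn be waiting for other districts.

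A single chain of such dependencies is cheap to break, because the planner can guess at a few districts and work on the pieces in parallel. We construct bounded-degree networks in which long chains remain unless she guesses at a constant fraction of the districts.

**Contributions.** We encode any acyclic digraph of bounded degree as a coverage network in which ignoring a precedence relation has a constant expected cost (Section 4). The encoding uses unit costs and independent, identically distributed failures. We match the resulting lower bounds with an algorithm that adds one pilot period and one repair period to a fully-learned policy. Table 1 lists the results. Here $1-q$ is the residual failure rate and $\gamma=\min\{1/3,\,r/(1+r)\}$.

**Table 1. Worst-case regret on bounded-degree networks with irreducible failures.**

| Setting | Fully-learned benchmark | Horizon | Regret | Result |
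|---|---|---|---|---|
| General | sequential | $T\le m^{1-\eta}$ | $\Theta(m)$ | Theorem 1 |
| General | $T$ periods | $2\le T\le m^\gamma$ | $\Theta(m/T)$ | Theorem 2 |
| $D$-dimensional | sequential | $2\le T\le m^\gamma$ | $\Theta(m/T^{1/D})$ | Theorem 3 |
| Repeated attempts | sequential | $T\ge2$ | $\Theta(m(1-q)^T)\pm O(m^{1-\gamma})$ | Proposition 4 |

The lower bounds apply to all randomized adaptive policies, whatever their computing power.

## 2. Literature Review

Our model is the networked environment of Jacquillat and Li (2024, Section 6), which adds learning to covering with unreliable facilities (Daskin 1983). Their finding that few periods suffice parallels results on batched bandits (Perchet et al. 2016, Gao et al. 2019). With irreducible failures, their Theorem 5 compares their algorithm with the best schedule fixed in advance. Their Theorem 4 finds little value in re-optimization when facilities do not overlap. We contradict neither statement. We show that overlap and irreducible failures together make adaptivity a first-order effect.

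The closest lower bounds concern stochastic covering. Goemans and Vondrák (2006) showed that non-adaptive policies can lose a factor linear in the size of the ground set. For a target $Q$, Agarwal et al. (2019) proved that $k$ rounds can lose a factor $\Omega(Q^{1/k}/k^3)$, on instances that can be solved in $k+1$ rounds. Ghuge et al. (2024) proved an upper bound of $O(Q^{1/k}\log Q)$. These two bounds allow a round to be stopped early, whereas our periods commit to a whole batch. The lower bound uses items that cover many elements, and it is vacuous once $k$ reaches $\log Q$. Sub-linear regret asks for a factor $1+o(1)$ on bounded-degree instances. To our knowledge, no polynomial lower bound on the number of rounds was known for that goal.

Theorem 1 uses the depth-robust graphs of Schnitger (1983) and Alwen et al. (2017), the latter building on Erdős et al. (1975). Using such graphs to force sequential work is an idea from cryptography (Mahmoody et al. 2013), where a hash function enforces the dependencies. Our contribution is to enforce them through customer coverage alone. We also use Lagrangian relaxation of dynamic programs (e.g., Adelman and Mersereau 2008) and the shifted tilings of Hochbaum and Maass (1985).

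## 3. The networked learning and optimization setting

### 3.1. Decisions and learning

A network is a finite bipartite graph of facilities and customers. Let $f(S)$ be the number of customers adjacent to a set $S$ of facilities.

In each period $t=1,\dots,T$, a policy attempts a set of $A_t$ facilities that it has not attempted before. The choice may be randomized and may depend on all earlier outcomes. Let $N_t=A_1+\dots+A_t$ and $N=N_T$. As in Jacquillat and Li (2024), the attempts of period $t$ succeed independently with probability
$$q_t=q-\frac{\varepsilon p}{(N_{t-1}+1)^r},\qquad q=1-\varepsilon(1-p).$$
We fix $\varepsilon,p\in(0,1)$ and $r>0$, so that $1-\varepsilon\le q_t<q<1$.

Let $S$ be the final set of open facilities. A policy is *feasible* if $\mathbb P(f(S)\ge m)\ge1-\delta$, and its *cost* is $\mathbb E N$. We allow any $\delta\in[1/m,1/2]$. Let $m^*(T)$ be the minimum cost of a feasible policy.

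Failures are permanent here, as in Section 3 of Jacquillat and Li (2024), where only unexplored facilities are eligible. Their networked program does not list this restriction explicitly, so Section 5.4 treats repeated attempts as well.

A *spare* is a facility that has at least one customer and shares none with any other facility.

**Assumption 1 (Admissible networks).** Every node has degree at most $d_\star$, and there are at least $\lceil 4m/(1-\varepsilon)\rceil$ spares.

This strengthens the degree and slack conditions of Jacquillat and Li (2024), so our lower bounds do not come from a shortage of candidates. The *safe plan* attempts $\lceil 4m/(1-\varepsilon)\rceil$ spares at once. By Chernoff's bound, it misses the target with probability at most $e^{-m}$. Hence all optimal costs are $O(m)$.

Throughout, $m$ is sufficiently large. Constants may depend on $\varepsilon,p,r,d_\star$ and, where they appear, on $\eta$ and $D$. They do not depend on $m$, $T$, $\delta$ or the network.

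### 3.2. Benchmarks

A *fully-learned* policy has success probability $q$ in every period. Let $\widehat m(T)$ be the minimum cost of a feasible one with $T$ periods. Let $\widehat m(\infty)$ be the minimum with no limit on periods, which is attained by making one attempt at a time. We define
$$\mathrm{Reg}^{\infty}(T)=m^*(T)-\widehat m(\infty),\qquad \mathrm{Reg}^{=}(T)=m^*(T)-\widehat m(T).$$
Under perfect learning ($p=1$), a fully-learned planner faces no uncertainty and the two notions coincide. Section 5.1 explains why the static value $\widehat m(1)$ is not a suitable benchmark when $p<1$.

**Proposition 1 (Thinning).** For every policy $\pi$, there is a fully-learned policy $\pi'$ with the same horizon and the same law of $S$ such that
$$\mathrm{cost}(\pi)\ge\mathrm{cost}(\pi')+\frac{\varepsilon p}{q}\,\mathbb E A_1',$$
where $A_1'$ counts the first-period attempts of $\pi'$. In particular, $m^*(T)\ge\widehat m(T)$.

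### 3.3. General lower and upper bounds

Our lower bounds replace the chance constraint by a price on coverage.

**Proposition 2 (Pricing).** Fix $\lambda\ge0$, a horizon $T$, and either the learning or the fully-learned model. Let $W$ be the maximum of $\mathbb E[\lambda f(S)-N]$ over all policies, feasible or not. Every feasible policy satisfies
$$\mathbb E N\ge(1-\delta)(\lambda m-W)-\lambda d_\star\sqrt{\mathbb E N}.$$

Our upper bounds use Algorithm 1. Its input is a fully-learned policy $\pi$ with $T-2\ge0$ periods that ends by reporting an allowance $Z\ge0$ for missing coverage. The pilot has the order prescribed by Jacquillat and Li (2024) for two periods.

> **Algorithm 1.**
>
> 1. **Pilot** (period 1). Attempt $n_0=\lceil m^{1/(1+r)}\rceil$ spares.
> 2. **Imitate** (periods $2,\dots,T-1$). Run $\pi$. Answer a request for a pilot facility with an independent coin of bias $q$. Carry out every other request, report successes truthfully, and report a failure as a success with probability $(q-q_t)/(1-q_t)$.
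> 3. **Repair** (period $T$). Let $Y$ count the facilities falsely reported open, and set $Z'=Z+d_\star Y$. Attempt $\lceil(2Z'+32\ln m)/(1-\varepsilon)\rceil$ unused spares, or all of them if fewer remain.
>
> With probability $1/m$, use the safe plan instead of Steps 1–3.

**Proposition 3 (Transfer).** If $\mathrm{cost}(\pi)=O(m)$ and $\mathbb P(f(S)+Z\ge m)\ge1-\delta$ under $\pi$, then Algorithm 1 is feasible and
$$m^*(T)\le\mathrm{cost}(\pi)+O\big(\mathbb E Z+m^{1/(1+r)}\big).$$

Complete proofs of all results are in the Electronic Companion.

## 4. General Networks: Linear Regret over Almost Linear Horizons

### 4.1. District networks

Let $H$ be an acyclic digraph on $n$ vertices with in- and out-degrees at most $\Delta\ge1$. Write $\mathrm{pa}(v)$ for the set of parents of $v$. Put $\mu=3^\Delta$, and assume $n\le m/(4\mu+2)$. The network $\mathcal G(H)$ has one *district* for each vertex $v$, consisting of:

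- two facilities $v^0,v^1$, called its *sites*;
- $\mu+1$ *local* customers, adjacent to both sites;
- for each $J\subseteq\mathrm{pa}(v)$, including $J=\emptyset$, a group of $2^{|J|}$ *border* customers, adjacent to the site $v^{|J|\bmod2}$ and to all sites of the districts in $J$.

We add $\lceil4m/(1-\varepsilon)\rceil$ spares with $\mu$ customers each. We also allow the site $v^1$ to be omitted when $v$ has no parent. This variant is used only in Theorem 2.

The districts contain at most $(2\mu+1)n\le m/2$ customers. All degrees are bounded in terms of $\Delta$. For $\Delta=2$, a site is adjacent to 10 local customers, at most 5 border customers of its own district, and at most 6 of each child. Customers have degree at most 5. Thus $d_\star=27$ suffices.

### 4.2. The lower bound

**Theorem 1.**

1. For every $\eta\in(0,1)$, there are $c>0$ and admissible networks with $d_\star=27$, one for each large $m$, such that
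$$\mathrm{Reg}^\infty(T)\ \ge\ \widehat m(T)-\widehat m(\infty)\ \ge\ cm\qquad\text{for all }T\le m^{1-\eta}.$$
2. There are $c>0$ and admissible networks with $d_\star=27$ on which both quantities are at least $cm/\log m$ for all $T\le cm$.
3. On every admissible network, $\mathrm{Reg}^\infty(T)=O(m)$ for all $T$, and $\mathrm{Reg}^\infty(T)=O(m^{1/(1+r)})$ for $T\ge4m/q+3$.

*Sketch of the proof.* In the fully-learned model, we may declare each facility *available* in advance, independently with probability $q$. An attempt succeeds exactly when the facility is available. Since $\mathbb E|S|=q\,\mathbb E N$, the price $\lambda=1/(q\mu)$ gives
$$\mathbb E[\lambda f(S)-N]=\lambda\,\mathbb E\Phi(S),\qquad\text{where }\Phi(S)=f(S)-\mu|S|.\tag{1}$$
The added spares contribute nothing to $\Phi$.

Call a district *dead* if none of its sites is available, and *live* otherwise. Let $x_v\in\{0,1\}$ be the parity of the number of dead parents of $v$, and call $v^{x_v}$ the *preferred* site. Let $S^\circ$ contain one available site from each live district, the preferred one whenever possible. Let $\mathrm{err}(S)$ count the districts in which $S$ and $S^\circ$ differ.

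**Lemma 1 (Hindsight optimum).** Every set $S$ of available facilities satisfies $\Phi(S)\le\Phi(S^\circ)-\mathrm{err}(S)$.

A planner with enough time can open exactly $S^\circ$ by treating parents before children. Define $\Lambda=(1-\delta)\lambda\,(m-\mathbb E\Phi(S^\circ))$.

**Lemma 2 (Waiting).** If the districts along each directed path of $H$ have at most $T$ sites in total, then $\widehat m(T)\le\Lambda+O(\sqrt{m\log m})$. In particular, this bound always holds for $\widehat m(\infty)$.

Let $\tau_v$ be the first period in which a site of $v$ is attempted. Let $\sigma_v$ be the first period by the end of which a site of $v$ has opened or all its sites have failed. Each is set to $T+1$ if there is no such period. District $v$ is *rushed* if at least one of the following holds:

- (a) two sites of $v$ are attempted in period $\tau_v$;
- (b) $\tau_v\le T$, and $\sigma_u\ge\tau_v$ for some parent $u$;
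- (c) $\sigma_v=T+1$.

Let $R$ be the number of rushed districts, and put $\kappa=q^3(1-q)^2$.

**Lemma 3 (Rushing).** Every fully-learned policy, feasible or not, satisfies $\mathbb E\,\mathrm{err}(S)\ge\kappa\,\mathbb E R$. Consequently,
$$\mathbb E[\lambda f(S)-N]\le\lambda\big(\mathbb E\Phi(S^\circ)-\kappa\,\mathbb E R\big).\tag{2}$$

Let $\nu_H(T)$ be the least number of vertices whose deletion leaves no directed path with more than $T$ vertices. Along a path of districts that are not rushed, $\tau_v$ increases strictly and stays in $\{1,\dots,T\}$. Hence $R\ge\nu_H(T)$ always. Proposition 2, Lemma 2 and (2) now give
$$\widehat m(T)-\widehat m(\infty)\ \ge\ \frac{\lambda\kappa}{2}\,\nu_H(T)-O(\sqrt{m\log m}).\tag{3}$$

We apply (3) to the following known graphs. Blocki and Cinkoske (2021) review both results in the vertex-deletion form used here.

**Fact 1 (Depth-robust graphs).**

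1. (Schnitger 1983.) For every $\eta\in(0,1)$, there are constants $c>0$ and $\Delta_0$ such that, for all large $n$, some acyclic digraph $H$ with at most $n$ vertices and in-degree at most $\Delta_0$ has $\nu_H(n^{1-\eta})\ge cn$.
2. (Alwen et al. 2017.) There is $c>0$ such that, for all large $n$, some acyclic digraph $H$ with at most $n$ vertices and in-degree at most 2 has $\nu_H(cn)\ge cn/\log n$.

Reducing all degrees to 2 yields the first two parts. The third follows from Proposition 3. ∎

## 5. Implications and extensions

### 5.1. Discussion

*Value of a long horizon.* By part 3 of Theorem 1, a planner who must learn can approach the sequential benchmark with $O(m)$ periods. The linear gap in part 1 is therefore a saving that she forgoes with a shorter horizon. By part 2, any worst-case guarantee of the form $O(m^{1-a})$ with $a>0$ requires linearly many periods.

*Offline data.* The lower bounds in Theorem 1 hold for fully-learned policies. Faster learning or offline data cannot remove them, since the missing information is the outcome of particular neighboring sites.

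*Static plans.* A benchmark that cannot react to failures is beaten at first order by a planner who starts with no data.

**Corollary 1.** Every schedule fixed in advance, if feasible, costs at least $\widehat m(1)$. On some admissible networks, $m^*(4)\le\widehat m(1)-\Omega(m)$.

### 5.2. A benchmark with the same horizon

The regret $\mathrm{Reg}^{=}$ isolates the cost of learning. Proposition 3 with $Z=0$ shows that two extra periods make up for the lack of data, up to a sub-linear term. Without extra periods, the cost is linear in $m$ for every fixed $T$.

**Theorem 2.** Let $d_\star$ be at least a constant that depends only on $q$. For $2\le T\le m^\gamma$, the supremum of $\mathrm{Reg}^{=}(T)$ over admissible networks is $\Theta(m/T)$.

The upper bound drops the two lightest periods of the benchmark policy. The lower bound uses a layered graph on which the benchmark needs all $T$ periods. A planner who must learn either makes $\Omega(m/T)$ attempts before she has data or rushes $\Omega(m/T)$ districts. The degree in this construction is a large constant.

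### 5.3. Geographic networks

A network is *$D$-dimensional* if its nodes can be placed on $\mathbb Z^D$, at most $d_\star$ per point, so that adjacent nodes are within $\ell_\infty$-distance 1. This describes facilities with a bounded service radius in a region of bounded density.

**Theorem 3.** Fix $D\ge1$, and let $d_\star$ be at least a constant that depends only on $D$ (27 suffices for $D=2$). For $2\le T\le m^\gamma$, the supremum of $\mathrm{Reg}^\infty(T)$ over admissible $D$-dimensional networks is $\Theta(m/T^{1/D})$.

In the plane, reducing the worst-case regret to $am$ thus takes $\Theta(1/a^2)$ periods. The upper bound plans separately in regions with $O(T)$ nodes.

The lower bound uses an orientation $B_D$ of the grid $\{1,\dots,L\}^D$, with $L$ even. The graph $B_1$ is a directed path. The graph $B_D$ consists of $L$ *slabs*, each a copy of $B_{D-1}$, with all arcs reversed in the even-numbered slabs. Each vertex also has an arc to its copy in the next slab. This graph is acyclic, with in- and out-degrees at most $D$.

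**Lemma 4 (Long paths in grids).** Let $c_1=1/2$ and $c_D=c_{D-1}^2/16$. Deleting at most $c_DL^{D-1}$ vertices from $B_D$ leaves a directed path with at least $c_DL^D$ vertices.

### 5.4. Repeated attempts

Suppose now that a failed facility may be attempted again in later periods, with independent outcomes. The worst-case regret is still linear for each fixed $T$, but it decays much faster with the horizon.

**Proposition 4.** With repeated attempts and $T\ge2$, every admissible network satisfies $\mathrm{Reg}^\infty(T)=O(m(1-q)^T+m^{1/(1+r)})$. Some admissible networks with $d_\star=2$ satisfy $\mathrm{Reg}^\infty(T)\ge\Omega(m(1-q)^T)-O(\sqrt m)$.

The slow rates in Theorems 1–3 are therefore due to the permanence of failures.

## 6. Conclusion

With irreducible and permanent failures, a bound on degrees does not make a few periods sufficient for learning to cover. Against a sequential benchmark, the worst-case regret stays linear for $m^{1-\eta}$ periods, and it decays as $T^{-1/D}$ in $D$ dimensions. Against a benchmark with the same horizon, it decays as $1/T$.

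These are worst-case results with unoptimized constants, and the upper bounds assume access to optimal fully-learned policies. We have not determined the smallest degree for which Theorem 1 holds. It also remains open whether $o(m)$ periods can give $o(m)$ regret on every admissible network.

---

# Electronic Companion

We use three standard inequalities. A binomial variable $X$ satisfies $\mathbb P(X\le(1-a)\mathbb EX)\le e^{-a^2\mathbb EX/2}$ (Chernoff). If a function $F$ of $k$ independent variables changes by at most $b$ when one variable changes, then $\operatorname{Var}F\le kb^2$ (Efron–Stein) and $\mathbb P(F\le\mathbb EF-s)\le e^{-2s^2/(kb^2)}$ (McDiarmid).

## EC.1. Proofs from Section 3

### Proof of Proposition 1

The policy $\pi'$ simulates $\pi$ and computes $q_t$ from the number of requests that $\pi$ has made. It carries out each request of period $t$ independently with probability $q_t/q$, and otherwise reports a failure. Each request then succeeds with probability $q_t$, so $S$ has the same law. Moreover,
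$$\mathrm{cost}(\pi)-\mathrm{cost}(\pi')=\mathbb E\sum_tA_t\Big(1-\frac{q_t}{q}\Big)\ge\frac{\varepsilon p}{q}\,\mathbb EA_1\ge\frac{\varepsilon p}{q}\,\mathbb EA_1'.\qquad∎$$

### Proof of Proposition 2

Let $W_t$ be the largest conditional expectation of $\lambda f(S)-N$ over all continuations from the state reached after period $t$. Then $W_0=W$ and $W_T=\lambda f(S)-N$.

Let $\mathcal H_t$ be the history up to and including the choice of batch in period $t$, before its outcomes are seen. By the definition of $W_{t-1}$, we have $\mathbb E[W_t\mid\mathcal H_t]\le W_{t-1}$. Therefore
$$\lambda f(S)-N\le W+M,\qquad M=\sum_{t=1}^T\big(W_t-\mathbb E[W_t\mid\mathcal H_t]\big).$$

Changing one outcome of period $t$ changes $W_t$ by at most $\lambda d_\star$. Indeed, any continuation can be used from either state, its future outcomes have the same law, and the final coverage differs by at most $d_\star$. Hence $\operatorname{Var}(W_t\mid\mathcal H_t)\le\lambda^2d_\star^2A_t$. The terms of $M$ are martingale differences, so $\mathbb E|M|\le\lambda d_\star\sqrt{\mathbb EN}$.

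On the event $f(S)\ge m$, we have $N\ge\lambda m-W-|M|$. If $\lambda m\ge W$, taking expectations over this event proves the claim. Otherwise the claim is trivial. ∎

### Proof of Proposition 3

Consider Steps 1–3. Given the past, the reports of each period are independent coins of bias $q$. The simulated run of $\pi$ therefore has its nominal law. A request outside the pilot is falsely reported open with probability $q-q_t\le n_0^{-r}$. Thus
$$\mathbb EY\le n_0+n_0^{-r}\,\mathrm{cost}(\pi)=O(m^{1/(1+r)}).$$
The cost of Steps 1–3 is at most $n_0+\mathrm{cost}(\pi)+O(\mathbb EZ'+\log m)$. The safe plan adds $O(1)$ in expectation. This proves the cost bound.

Before Step 3, the true coverage is at least the simulated coverage minus $d_\star Y$. With probability at least $1-\delta$, it is therefore at least $m-Z'$. There are two cases.

- If enough spares remain, the number of successes in Step 3 is binomial with mean at least $2Z'+32\ln m$. It falls below $Z'$ with probability at most $m^{-4}$, and each success adds a new customer.
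- Otherwise, every spare has been attempted by the end. Generate the first attempt at facility $i$ from an independent uniform variable $U_i$, with success when $U_i\le q_t$. Except with probability $e^{-m}$, at least $m$ spares have $U_i\le1-\varepsilon$, and all of these open.

Steps 1–3 thus miss the target with probability at most $\delta+m^{-3}$. Since $\delta\ge1/m$, Algorithm 1 misses it with probability at most $(1-1/m)(\delta+m^{-3})+e^{-m}\le\delta$. The proof is unchanged when repeated attempts are allowed. ∎

## EC.2. Proofs from Section 4

### Proof of Lemma 1

Suppose that $S$ has no site in some live district. Adding the site of $S^\circ$ covers $\mu+1$ new local customers, so it raises $\Phi$ by at least 1.

Suppose that $S$ has two sites in some district. Remove the one that is not in $S^\circ$. Only the border customers of that district assigned to the removed site can be lost. There are at most $(3^\Delta+1)/2\le\mu-1$ of them, so $\Phi$ again rises by at least 1.

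Each such step lowers $\mathrm{err}$ by one. We may therefore assume that $S$ has exactly one site in every live district. We may also discard the added spares. The size of $S$ and the coverage of local customers are then the same as for $S^\circ$.

The border group $(v,J)$ is covered by a parent's site exactly when $J$ contains a live district. If $v$ has $k$ dead parents, the number of remaining border customers of $v$ that the site $v^s$ covers is
$$\sum_{j\equiv s\ (\mathrm{mod}\ 2)}\binom kj2^j=\frac{3^k+(-1)^{k+s}}2.$$
The preferred site thus covers exactly one more than the other site. Wherever $S$ and $S^\circ$ differ, both sites are available and $S^\circ$ holds the preferred one. Hence $\Phi(S)=\Phi(S^\circ)-\mathrm{err}(S)$. ∎

### Proof of Lemma 2

Consider the following policy. Once every parent of $v$ is known to be live or dead, attempt the preferred site of $v$. If it fails, attempt the other site, if any, in the next period. The sites opened form exactly $S^\circ$. By induction, $\sigma_v$ is at most the largest number of sites on a path ending at $v$, so $T$ periods suffice.

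In period 1, also attempt
$$a=\big\lceil\lambda\big(m-\mathbb Ef(S^\circ)+C\sqrt{m\ln m}\big)\big\rceil$$
of the added spares. This number is positive and does not exceed the supply. The expected coverage is at least $m+C\sqrt{m\ln m}$.

Changing the availability of one site alters $S^\circ$ only in its district and that district's children. Coverage is therefore a function of $O(m)$ independent variables with bounded differences. For a large enough constant $C$, it falls below $m$ with probability at most $m^{-2}$.

The cost of this policy is
$$\mathbb E|S^\circ|/q+a=\lambda\big(m-\mathbb E\Phi(S^\circ)\big)+O(\sqrt{m\log m}).$$
Run it with probability $(1-\delta)/(1-m^{-2})\le1$, and do nothing otherwise. The result is feasible and has the stated cost. ∎

### Proof of Lemma 3

Fix a district $v$. Given any history, the unattempted facilities are available independently with probability $q$. Whether (a) or (b) holds is determined once the batch of period $\tau_v$ is chosen, before its outcomes are seen. We condition on that history in the first two cases below.

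*Case (a).* Both sites are available with probability $q^2$. Then $S$ contains both and differs from $S^\circ$ at $v$.

*Case (b), but not (a).* District $v$ has a parent, so it has two sites. Exactly one of them, say $v^y$, is attempted in period $\tau_v$. Some parent $u$ has no open site and has one or two sites whose availability is still unknown. It is dead with conditional probability $1-q$ or $(1-q)^2$, independently of all other districts. Changing its status flips $x_v$. Hence $x_v\ne y$ with probability at least $\min\{q,(1-q)^2\}\ge q(1-q)^2$.

Independently, both sites of $v$ are available with probability $q^2$. When both events occur, $S$ contains $v^y$ and $S^\circ$ does not.

*Case (c) only.* Condition on the history at the end of period $T$. No site of $v$ is open, and some site is unattempted. With probability at least $q$, the district is live and $S$ differs from $S^\circ$ at $v$.

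The cases are disjoint, and each conditional probability is at least $\kappa$. Summing over $v$ gives $\mathbb E\,\mathrm{err}(S)\ge\kappa\,\mathbb ER$. Inequality (2) follows from (1) and Lemma 1. ∎

### Proof of Theorem 1

We first verify (3). If $u\to v$ is an arc and $v$ is not rushed, then $\tau_u\le\sigma_u<\tau_v\le\sigma_v\le T$. Hence $R\ge\nu_H(T)$. By (2), the value $W$ in Proposition 2 is at most $\lambda(\mathbb E\Phi(S^\circ)-\kappa\nu_H(T))$. Since $\widehat m(T)=O(m)$,
$$\widehat m(T)\ge\Lambda+(1-\delta)\lambda\kappa\,\nu_H(T)-O(\sqrt m).$$
Lemma 2 and $\delta\le1/2$ give (3).

Next we reduce degrees. Take a graph from Fact 1. Replace each vertex of in-degree $a$ and out-degree $b$ by a directed path on $a+b+1$ vertices. Attach the incoming arcs to the first $a$ vertices and the outgoing arcs to the last $b$, one arc each. The new graph is acyclic, has in- and out-degrees at most 2, and is larger by at most a constant factor.

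This operation does not decrease $\nu_H(T)$. Given deleted vertices in the new graph, delete the corresponding original vertices. Any surviving original path lifts to a surviving path that is at least as long.

Choose the original size to be a small constant multiple of $m$, so that the new graph has at most $m/38$ vertices. Part 1 follows from (3), Proposition 1 and Fact 1(1) with $\eta/2$ in place of $\eta$. Part 2 follows in the same way from Fact 1(2).

For part 3, the safe plan gives the $O(m)$ bound. Now take an optimal fully-learned policy that makes one attempt at a time. When it requests a facility with no uncovered customer, simulate the outcome by a coin, which takes no time. Stop once the target is met. These changes preserve feasibility and do not increase the cost.

Every real success now adds a customer. More than $\lceil4m/q\rceil$ real attempts therefore occur with probability at most $e^{-m}$. Cut the policy off at that point, and set $Z=m$ if it is cut off and $Z=0$ otherwise. Proposition 3 completes the proof. ∎

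## EC.3. Proofs from Section 5

### Proof of Corollary 1

For a schedule fixed in advance, the probabilities $q_t$ do not depend on outcomes. The policy $\pi'$ of Proposition 1 can then toss its coins at the start and make all its attempts in one period. This proves the first claim.

For the second, let $H$ have $n=\lfloor m/14\rfloor$ vertices and no arcs, with $\Delta=1$. When $T=1$, every dead district is rushed, so $\mathbb ER\ge(1-q)^2n$. Proposition 2 and (2) give $\widehat m(1)\ge\Lambda+\Omega(m)$. Proposition 3 and Lemma 2 give $m^*(4)\le\widehat m(2)+o(m)\le\Lambda+o(m)$. ∎

### Proof of Theorem 2

*Upper bound.* Take an optimal fully-learned policy with $T$ periods. Its two periods with the smallest expected batches contain at most $2\widehat m(T)/T$ attempts in expectation. Simulate the outcomes of these two periods by coins, and let $Z$ be $d_\star$ times the number of simulated attempts. The resulting policy uses $T-2$ periods, costs at most $\widehat m(T)$, and meets the hypothesis of Proposition 3. Hence
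$$\mathrm{Reg}^{=}(T)=O\big(m/T+m^{1/(1+r)}\big)=O(m/T).$$

*The graph.* Put $\alpha=(1-q)^2/8$ and $\Delta=\lceil2/\alpha^2\rceil$. For every $w$, there is a bipartite graph with sides of size $w$ and degrees at most $\Delta$ in which any two sets of size at least $\alpha w$ on opposite sides are joined by an edge. To see this, take the union of $\Delta$ independent random perfect matchings. A given pair of such sets is missed with probability at most $(1-\alpha)^{\alpha w\Delta}\le e^{-2w}$, and there are at most $4^w$ pairs.

Let $H$ have $L=\lceil T/2\rceil$ layers of $w=\lfloor m/((4\mu+2)L)\rfloor=\Theta(m/T)$ vertices. Join consecutive layers by this bipartite graph, directed forward. If $T$ is odd, give each first-layer district only the site $v^0$. A path through all layers then has exactly $T$ sites. By Lemma 2,
$$\widehat m(T)\le\Lambda+O(\sqrt{m\log m}).\tag{EC.1}$$

*Early attempts or rushed districts.* With probability at least $1-Le^{-\alpha w}\ge1/2$, every layer has at least $4\alpha w$ dead districts. We claim that, on this event, every fully-learned policy has $R+A_1'>\alpha w$, where $A_1'$ counts its first-period attempts.

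Suppose not. Call a district *slow* if it is dead, not rushed, and untouched in period 1. Each layer has at least $3\alpha w$ slow districts. A set of at least $\alpha w$ districts has fewer than $\alpha w$ non-neighbors in the next layer. By induction, at least $2\alpha w$ districts of each layer are reached from the first layer by paths of slow districts.

Let $v_1,\dots,v_L$ be such a path, and let $s_i$ be the number of sites of $v_i$. Since $v_i$ is dead and not rushed, all its sites are attempted, in distinct periods. Thus
$$\tau_{v_1}\ge2,\qquad\sigma_{v_i}\ge\tau_{v_i}+s_i-1,\qquad\tau_{v_{i+1}}\ge\sigma_{v_i}+1.$$
It follows that $\sigma_{v_L}\ge1+\sum_is_i=T+1$. Then $v_L$ is rushed, a contradiction. This proves the claim, so $\mathbb E[R+A_1']\ge\alpha w/2$.

*Lower bound.* Take any policy in the learning model, and apply (2) to its thinned version from Proposition 1. This gives
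$$\mathbb E[\lambda f(S)-N]\le\lambda\,\mathbb E\Phi(S^\circ)-\lambda\kappa\,\mathbb ER-\frac{\varepsilon p}{q}\,\mathbb EA_1'\le\lambda\,\mathbb E\Phi(S^\circ)-\Omega(w).$$
Proposition 2 in the learning model yields $m^*(T)\ge\Lambda+\Omega(m/T)-O(\sqrt m)$. Subtract (EC.1) and use $m/T\ge m^{2/3}$. ∎

### Proof of Lemma 4

For $D=1$, no vertex is deleted. Let $D\ge2$ and write $c=c_{D-1}$.

Group the slabs into the $L/2$ pairs $(2a-1,2a)$. Call a pair *good* if it contains at most $cL^{D-2}$ deleted vertices. Since $c_D\le c/4$, at least $L/4$ pairs are good.

Project the deleted vertices of a good pair onto $B_{D-1}$. By induction, some path of $B_{D-1}$ with at least $cL^{D-1}$ vertices is intact in both slabs. Each position $x$ in the first half of this path starts an *excursion*: follow the path to its end in slab $2a-1$, move to slab $2a$, and return to $x$ along the reversed path. The excursion has at least $cL^{D-1}$ vertices.

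A *column* consists of the $L$ copies of one position. Of the $L^{D-1}$ columns, at most $cL^{D-1}/4$ contain a deleted vertex. Each good pair therefore offers an excursion to at least $cL^{D-1}/4$ intact columns. By averaging, some intact column has excursions in at least $cL/16$ pairs. Following this column and taking all those excursions gives a path with at least $c^2L^D/16$ vertices. ∎

### Proof of Theorem 3

*Lower bound.* Let $L=2\lceil(T/c_D)^{1/D}\rceil$, so that $c_DL^D>T$. With $\Delta=D$, let $H$ consist of $\lfloor m/((4\mu+2)L^D)\rfloor$ disjoint copies of $B_D$, placed on disjoint cubes of $\mathbb Z^D$. Put the nodes of each district at its lattice point, and each spare with its customers at a point of its own. Each point holds at most $2\mu+3$ nodes, so $\mathcal G(H)$ is $D$-dimensional.

By Lemma 4, $\nu_H(T)=\Omega(m/L)=\Omega(m/T^{1/D})$. Apply (3) and Proposition 1.

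*Upper bound: relaxing the chance constraint.* Let $g(x)$ be the minimum cost of a fully-learned policy with unlimited periods and $\mathbb Ef(S)\ge x$. This function is nondecreasing, and it is convex because policies can be mixed. The safe plan gives $g(2m)=O(m)$.

Let $\theta$ be a subgradient of $g$ at $m$. Then $0\le\theta\le g(2m)/m=O(1)$, and every fully-learned policy has $\mathbb E[\theta f(S)-N]\le\theta m-g(m)$. Apply Proposition 2 with price $\theta$ and as many periods as there are facilities. It gives
$$\widehat m(\infty)\ge(1-\delta)g(m)-O(\sqrt m).\tag{EC.2}$$

*Upper bound: tiling.* Let $\pi$ attain $g(m)$ with one attempt at a time. Note that $m\le\mathbb Ef(S)\le d_\star g(m)=O(m)$ under $\pi$. Put $L=\lfloor((T-2)/d_\star)^{1/D}\rfloor$. If $L\le2D$, then $T$ is bounded and the safe plan suffices.

Otherwise, tile $\mathbb Z^D$ by cubes of side $L$. Each cube holds at most $T-2$ nodes. Call a customer *interior* if it is not in the outer layer of its cube. All its facilities then lie in that cube. Under a uniformly random shift of the tiling, each customer is interior with probability at least $1-2D/L$. Fix a shift for which $\pi$ covers at least $(1-2D/L)m$ interior customers in expectation.

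For each occupied cube $Q$, run an independent copy of $\pi$. Carry out its requests inside $Q$, and simulate all its other requests by coins. The copies run in parallel and finish within $T-2$ periods. Each copy has the law of $\pi$, so the total cost is $g(m)$.

Let $X_Q$ count the covered interior customers of $Q$. These variables are independent, lie in $[0,T]$, and each has the same law as under $\pi$. Their sum has mean at least $(1-2D/L)m$ and variance at most $T\sum_Q\mathbb EX_Q=O(Tm)$. Hence $Z=(m-f(S))^+$ satisfies
$$\mathbb EZ\le2Dm/L+O(\sqrt{Tm}).$$

Run this policy with probability $1-\delta$. Otherwise do nothing and report $Z=0$. Proposition 3 and (EC.2) give
$$\mathrm{Reg}^\infty(T)=O\big(m/T^{1/D}+\sqrt{Tm}+m^{1/(1+r)}\big).$$
For $T\le m^\gamma$, the last two terms are at most $m/T$. ∎

### Proof of Proposition 4

Let $S_0$ be a smallest set with $f(S_0)\ge m$. The spares ensure that $|S_0|\le m$. Each attempt succeeds with probability at most $q$, so every feasible policy costs at least $\mathbb E|S|/q\ge(1-\delta)|S_0|/q$. A fully-learned planner attains this value by doing nothing with probability $\delta$, and otherwise attempting each member of $S_0$ until it opens. Thus $\widehat m(\infty)=(1-\delta)|S_0|/q$.

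*Upper bound.* Run these attempts in parallel and stop after $T-2$ periods. Let $Z$ be $d_\star$ times the number of members of $S_0$ still closed, with $Z=0$ if the planner does nothing. Then $\mathbb EZ\le d_\star m(1-q)^{T-2}$, and Proposition 3 applies.

*Lower bound.* Take $n=\lfloor m/4\rfloor$ *large* facilities with two private customers each, and $\lceil4m/(1-\varepsilon)\rceil$ further facilities with one private customer each. Then $|S_0|=m-n$.

Generate the $j$th attempt at facility $i$ from an independent uniform variable $U_{ij}$. Let $G$ count the large facilities with $\min_{j\le T}U_{ij}\le q$. It is binomial with mean $n-n(1-q)^T$, and every $T$-period policy has $f(S)\le|S|+G$. A feasible policy therefore satisfies
$$q\,\mathbb EN\ge\mathbb E|S|\ge(1-\delta)(m-\mathbb EG)-\mathbb E|G-\mathbb EG|\ge(1-\delta)\big(m-n+n(1-q)^T\big)-\sqrt m.$$
Dividing by $q$ and subtracting $\widehat m(\infty)$ proves the claim. ∎
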